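# CAN A LINEAR PROCESS IMPROVE THE KERNEL DENSITY ESTIMATE?

Claude

*Autonomous unpublished manuscript*

## Summary

Let $X_t=\sum_{j\ge0}g_jZ_{t-j}$ be a linear process with i.i.d. innovations and marginal density $f$. We ask whether the estimate of $f$ with a bounded integrable kernel $\phi$ can be asymptotically more accurate than it is for an independent sample from $f$. For the integrated variance the answer is no, for all bandwidths tending to zero and with no further condition on the coefficients or the innovations. For the mean $L_1$ error the answer depends on the kernel. Let $\phi$ have compact support, and consider processes with a finite moment of order greater than one and bandwidths with $r_n\to0$, $nr_n\to\infty$. Then a gain is impossible if and only if every real zero of the Fourier transform of $\phi$ is also a zero of that of $\phi^2$. When this condition fails, a gain along a subsequence of sample sizes is possible for $r_n=n^{-c}$, $1/3<c<1$. For the Epanechnikov kernel the exponent $1/3$ is sharp.

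*AMS subject classifications:* Primary 62G07; secondary 62M10.
*Key words:* Kernel density estimate, linear process, superefficiency, Wiener's Tauberian theorem.

## 1. Introduction

Let $X_1,\dots,X_n$ be consecutive observations of
$$X_t=\sum_{j=0}^\infty g_jZ_{t-j},\tag{1.1}$$
where the $Z_t$ are i.i.d. and the series converges in probability. Suppose that $X_1$ has a density $f$. Chanda [1] asked whether kernel estimates of $f$ behave as they do for independent observations, and gave conditions under which they have the same normal limit. The limit theory was developed further by Wu and Mielniczuk [14], by Honda [7] for infinite variance, and by Wang and Woodroofe [13] for random fields.

The work closest to ours concerns the mean integrated squared error (MISE). Hall and Hart [4] and Mielniczuk [9] obtained expansions in which dependence adds a nonnegative term. Hall, Lahiri and Truong [5] treated functions of Gaussian processes, and Hart [6] made finite sample calculations for autoregressions. All these authors evaluate the error, and to do so they impose smoothness, moment or decay conditions.

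We ask a one-sided question: can the estimate behave *better* than under independence? For stationary sequences in general it can. If $X_t$ is a rotation of the unit interval by the golden ratio, Koksma's inequality makes the random error of a kernel of bounded variation $O(\log n/(nr_n))$, against the usual $(nr_n)^{-1/2}$. Linear processes also improve some statistics: the sample mean of $Z_t-Z_{t-1}$ has variance of order $n^{-2}$ when $\mathrm EZ_1^2<\infty$. For a general process (1.1), with discrete innovations or very long memory, no bound is available for the sum of the covariances of the kernel summands.

Section 2 shows that no linear process with a marginal density reduces the integrated variance to first order. Under additional conditions the same holds at each point. Section 3 treats the $L_1$ error, where the answer is decided by the zeros of two Fourier transforms. As far as we know, neither result has appeared before. Both concern the ordinary kernel estimate. Estimates built from residuals can be much more accurate (Schick and Wefelmeyer [12]).

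The proofs extract from each summand its interaction between two groups of innovations. This is a Hoeffding-type projection, and it takes the place of the martingale term of [14]. We show that the rest of the sum cannot cancel it, however large that rest may be.

## 2. The density estimate and its variance

Write $r=r_n$ and $k_r(y)=r^{-1}k(y/r)$ for any function $k$. Define
$$\hat f_n(x)=n^{-1}\sum_{t=1}^n\phi_r(x-X_t),\qquad f_n=\mathrm E\hat f_n,\qquad T_n=(nr)^{1/2}(\hat f_n-f_n).\tag{2.1}$$
A superscript $0$ marks the same quantities for an i.i.d. sample from $f$. Put $\kappa=\int\phi^2$, $\sigma^2(x)=\kappa f(x)$ and $\psi(u)=\int e^{iuy}\phi(y)dy$. We use $M$ for finite constants that do not depend on $n$, $r$ or $x$. The following conditions are assumed throughout.

A. $\phi$ is a bounded, integrable, real Borel function with $\int\phi=1$.

B. The series (1.1) converges in probability and $X_1$ has a density $f$.

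**THEOREM 2.1.** *Let A and B hold. Then, as $r\to0$,*
$$\sup_{n\ge1}\int\{\sigma^2(x)-\mathrm ET_n^2(x)\}^+dx\to0.\tag{2.2}$$

The two estimates have the same bias, and $nr\int\operatorname{Var}\hat f_n^0\le\kappa$. Hence, if $f\in L_2$ and $r_n\to0$,
$$\liminf_{n\to\infty}\ \mathrm{MISE}(\hat f_n)/\mathrm{MISE}(\hat f_n^0)\ge1 .$$
Also, by Fatou's lemma, (2.2) shows that the points where $\limsup_n\mathrm ET_n^2(x)<\sigma^2(x)$ form a Lebesgue null set. For a statement at individual points we need a further condition.

C. $Z_1$ has no atoms, $f$ is bounded, $\phi$ is continuous and nonnegative, and $\phi(y)+|\psi(y)|\le M(1+|y|)^{-1-\eta}$ for some $\eta>0$.

**THEOREM 2.2.** *Let A, B and C hold and let $r_n\to0$. Then $\liminf_n\mathrm ET_n^2(x)\ge\sigma^2(x)$ at every continuity point $x$ of $f$.*

We do not know whether this remains true when $Z_1$ has atoms.

Some notation is needed for the proofs. Let $\mathcal F_t=\sigma(Z_s,\ s\le t)$, let $\chi$ be the characteristic function (ch.f.) of $Z_1$, and set
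$$Y_t=Y_t(x)=r^{-1/2}\phi((x-X_t)/r),\qquad \|W\|^2=\int\mathrm EW^2(x)dx .$$
Thus $T_n=n^{-1/2}\sum_t(Y_t-\mathrm EY_t)$ and $\|Y_t\|^2=\kappa$. Moreover $\mathrm EY_t^2=(\phi^2)_r*f\to\sigma^2$ in $L_1$.

Let $Q(V;r)=\sup_y\mathrm P(y\le V\le y+r)$, so that $Q(V;0)$ is the largest atom of $V$. For independent $V_i$ and $r\ge0$, the Kolmogorov–Rogozin inequality states that
$$Q\Big(\sum V_i;r\Big)\le M\Big\{\sum(1-Q(V_i;r))\Big\}^{-1/2},\tag{2.3}$$
with $M$ an absolute constant. Kesten [8] proved that for i.i.d. $V_i$ and $r>0$ the right side may be multiplied by $Q(V_1;r)$.

Let $\pi_r(du)=(2\pi)^{-1}r|\psi(ru)|^2du$. The function $\gamma(y)=\int\phi(z)\phi(z+y)dz$ is continuous and vanishes at infinity. Hence, if $V$ has ch.f. $\chi_V$ and $V'$ is an independent copy of $V$, then as $r\to0$
$$\int|\chi_V|^2d\pi_r=\mathrm E\gamma((V-V')/r)\to\kappa\,\mathrm P(V=V')\le\kappa\,Q(V;0).\tag{2.4}$$

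**LEMMA 2.3.** *Let A and B hold and let $\varepsilon>0$. There are an integer $m$ and, for each $r$, a sequence $U_t=U_t(x)$, jointly stationary with the innovations and $\mathcal F_t$-measurable, such that*
$$\mathrm E(U_t\mid\mathcal F_{t-m})=0,\qquad |U_t|\le Mr^{-1/2},\qquad\|U_t\|^2\le\kappa,$$
*and, as $r\to0$:*

(i) $\limsup\|Y_0-U_0\|\le\varepsilon$;

(ii) $\int\mathrm E\{|U_0|(|U_k|+|Y_k|)\}dx\to0$ *for each fixed $k\ne0$;*

(iii) $\int\mathrm E\,|\mathrm E(U_0\sum_{k\in S}Y_k\mid\mathcal F_{-m})|\,dx\to0$, *uniformly over finite sets $S$ of nonzero integers.*

PROOF. By B, $Z_1$ is nondegenerate and $g_j\to0$. For a finite set $I$ of lags let $V_I=\sum_{j\in I}g_jZ_j$. Let $\mathrm E_t^I$ denote integration over $Z_{t-j}$, $j\in I$, with the other innovations fixed.

If infinitely many $g_j$ are nonzero, use (2.3) to choose disjoint finite sets $I,J$ with $Q(V_I;0)$ and $Q(V_J;0)$ at most $\varepsilon^2/(4\kappa)$. Take $m>\max(I\cup J)$. If only finitely many are nonzero, then $Z_1$ has no atoms, since $X_1$ has none. In that case take $I=J=\{j\}$ with $g_j\neq0$, and take $m$ larger than every lag with a nonzero coefficient. In both cases define
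$$\Delta_t=(1-\mathrm E_t^I)(1-\mathrm E_t^J),\qquad U_t=\Delta_tY_t .\tag{2.5}$$
The operator $\Delta_t$ is an orthogonal projection, and the properties displayed in the lemma follow at once.

The Fourier transform of $Y_t(\cdot)$ is $r^{1/2}\psi(ru)e^{iuX_t}$. Hence $\|\mathrm E_0^IY_0\|^2=\int|\chi_{V_I}|^2d\pi_r$, and similarly for $J$. Since $\|Y_0-U_0\|\le\|\mathrm E_0^IY_0\|+\|\mathrm E_0^JY_0\|$, assertion (i) follows from (2.4).

The integral in (ii) is bounded by finitely many terms $\mathrm E\gamma^*((X_0'-X_k'')/r)$. Here $\gamma^*$ is $\gamma$ formed with $|\phi|$, and $X_0'$, $X_k''$ are $X_0$, $X_k$ with finitely many innovations replaced by fresh copies, separate copies being used for the two. It suffices to show that $X_0'-X_k''$ has no atom, and by symmetry we may take $k>0$.

Suppose that infinitely many $g_j$ are nonzero. Then so are infinitely many of the differences $g_j-g_{j+k}$, for otherwise $g_j$ would be eventually periodic and could not tend to zero. Thus (2.3) applies. In the finite case let $j_0$ be the first lag with $g_{j_0}\ne0$. The term of $X_k''$ with this lag has no atoms and is independent of all the other terms. This proves (ii).

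In (iii) the terms with $k\le-m$ vanish. Fix $L\ge m$. The terms with $-m<k<L$ are covered by (ii). For the others put $G=\sum_{k\in S,\,k\ge L}\mathrm E(Y_k\mid\mathcal F_0)$. The projection $\Delta_0$ commutes with multiplication by bounded $\mathcal F_{-m}$-measurable variables, so these terms contribute
$$\int\mathrm E\,|\mathrm E(Y_0\,\Delta_0G\mid\mathcal F_{-m})|\,dx\le\kappa^{1/2}\|\Delta_0G\|.$$
In the finite case $\Delta_0G=0$. In the infinite case set
$$P_k(u)=\prod_{j<k}|\chi(g_ju)|,\qquad d_j(u)=1-|\chi(g_ju)|^2,\qquad w_k=\sum_{j=0}^{m-1}d_{k+j}.$$
Let $\xi_k^I$ be $\exp(iu\sum_{j\in I}g_{k+j}Z_{-j})$ minus its mean, and define $\xi_k^J$ similarly. Since $I$ and $J$ are disjoint,
$$|\Delta_0\mathrm E(e^{iuX_k}\mid\mathcal F_0)|=P_k|\xi_k^I||\xi_k^J|,\qquad \mathrm E|\xi_k^I|^2\le\sum_{j\in I}d_{k+j}.\tag{2.6}$$
By independence, the first expression has $L_2(\mathrm P)$ norm at most $P_kw_k/2$. Now
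$$P_k-P_{k+m}\ge P_k\max_{j<m}d_{k+j}/2\ge P_kw_k/(2m),$$
and summation gives
$$\sum_{k\ge L}P_kw_k\le2m^2P_L.\tag{2.7}$$
The inequality of Minkowski and Plancherel's theorem now yield $\|\Delta_0G\|^2\le m^4\int P_L^2\,d\pi_r$, whatever $S$ may be. By (2.4), the limit of this bound as $r\to0$ is at most $m^4\kappa\,Q(\sum_{j<L}g_jZ_j;0)$. This tends to zero as $L\to\infty$ by (2.3), and (iii) follows. ∎

PROOF OF THEOREM 2.1. With $S_n=n^{-1/2}\sum_{t=1}^nU_t$ we have
$$\mathrm ET_n^2\ge2\,\mathrm ES_nT_n-\mathrm ES_n^2.\tag{2.8}$$
By (iii), $\mathrm ES_nT_n=\mathrm EU_0Y_0+o(1)$. Since $\mathrm EU_0U_k=0$ for $|k|\ge m$, (ii) gives $\mathrm ES_n^2=\mathrm EU_0^2+o(1)$. Both remainders tend to zero in $L_1(dx)$, uniformly in $n$. The right side of (2.8) is therefore $\mathrm EY_0^2-\mathrm E(Y_0-U_0)^2+o(1)$. By (i), the upper limit of the left side of (2.2) is at most $\varepsilon^2$, and $\varepsilon$ is arbitrary. ∎

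PROOF OF THEOREM 2.2. We have $Y_t\ge0$, $\mathrm EY_0\le Mr^{1/2}$ and $\mathrm EY_0^2\to\sigma^2(x)$. If only finitely many $g_j$ are nonzero, the result follows from $\operatorname{Cov}(Y_0,Y_k)\ge-Mr$.

Otherwise fix an even number $N$ and a set $K$ of $N$ lags with nonzero coefficients. Choose two further lags $a,b$ with $0<|g_a|,|g_b|\le\min_{j\in K}|g_j|$, and let $m$ exceed all these lags. Define $U_t$ by (2.5) with $I=\{a\}$, $J=\{b\}$. Put $q_j=Q(g_jZ_1;r)$, which tends to zero when $g_j\ne0$. Below, $M$ does not depend on $N$ or $m$.

Condition C gives $\mathrm E\phi((y-V)/r)\le MQ(V;r)$ for every $y$ and $V$. Hence $|Y_t-U_t|\le Mr^{-1/2}(q_a+q_b)$. Also $\mathrm E|U_0|\le Mr^{1/2}$. Thus, for fixed $k$, both $\mathrm EU_0Y_k$ and $\mathrm EU_0U_k$ equal $\mathrm EY_0Y_k+o(1)$. Since $\mathrm EY_0Y_k\ge0$, (2.8) gives
$$\mathrm ET_n^2\ge\mathrm EY_0^2-o(1)-2\sum_{k\ge m}|\mathrm EU_0Y_k|.\tag{2.9}$$
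By Fourier inversion and (2.6),
$$|\mathrm EU_0Y_k|\le r^{1/2}\int|\psi(ru)|\,P_k\,\mathrm E\{Y_0(|\xi_k^I|^2+|\xi_k^J|^2)\}\,du .$$
Independence gives $q_aQ(X_0-g_aZ_{-a};r)\le Q(X_0;2r)\le Mr$, so that $\mathrm E(Y_0\mid Z_{-a})\le Mr^{1/2}/q_a$. Since also $|\xi_k^I|\le2$,
$$\mathrm E\{Y_0|\xi_k^I|^2\}\le Mr^{1/2}\min(1,d_{k+a}/q_a).$$
For those $k$ with $w_k\ge1/2$, bound the minimum by $2w_k$ and use (2.7). For the others $P_k\le2P_{k+a}$, whence $P_kd_{k+a}\le4(P_{k+a}-P_{k+a+1})$, which telescopes. The lag $b$ is treated in the same way, and we obtain
$$\sum_{k\ge m}|\mathrm EU_0Y_k|\le M(m^2+q_a^{-1}+q_b^{-1})\ r\!\int|\psi(ru)|P_m(u)\,du.\tag{2.10}$$

For any $V$ and $u_0$, integration against the weight $(1-r|u-u_0|/2)^+$ gives Esseen's bound
$$r\int_{|u-u_0|\le1/r}|\chi_V|^2du\le M\,\mathrm E\min\{1,r^2(V-V')^{-2}\}\le MQ(V;r).$$
By C it follows that $r\int|\psi(ru)||\chi_V|^2du\le MQ(V;r)$. Now $P_m\le N^{-1}\sum_{j\in K}|\chi(g_ju)|^N$, and $|\chi(g_ju)|^N=|\chi_V(u)|^2$ when $V$ is a sum of $N/2$ independent copies of $g_jZ_1$. For small $r$, Kesten's inequality gives
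$$Q(V;r)\le MN^{-1/2}q_j\le MN^{-1/2}\min(q_a,q_b).$$
Thus (2.10) has upper limit at most $MN^{-1/2}$. Letting $N\to\infty$ in (2.9) completes the proof. ∎

## 3. Mean absolute error

Let $R_n=\mathrm E\int|\hat f_n-f|$, and let $\psi_2$ be the Fourier transform of $\phi^2$. We use the following condition.

D. $\int y^2|\phi(y)|dy<\infty$, $\mathrm E|X_1|^\alpha<\infty$ for some $\alpha\in(1,2]$, $r_n\to0$ and $nr_n\to\infty$.

**THEOREM 3.1.** *Let A, B and D hold. Then $\liminf R_n/R_n^0\ge1$ in each of the following cases.*

(a) *$\psi$ has at most countably many real zeros, and each of them is a zero of $\psi_2$.*

(b) *All real zeros of $\psi$ are simple, and $nr_n^3\to\infty$.*

**THEOREM 3.2.** *Let $\phi$ satisfy A and $\int y^2|\phi|<\infty$, and suppose that $\psi(\omega)=0\ne\psi_2(\omega)$ for some real $\omega$. Let $r_n=bn^{-c}$ with $b>0$ and $1/3<c<1$. Then there is a linear process, with symmetric $\pm1$ innovations and with $f$ in the Schwartz class, for which $\liminf R_n/R_n^0<1$.*

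*Moreover, for every $\varepsilon>0$ there are a nonnegative step kernel with compact support and a process of this kind for which $\liminf R_n/R_n^0<\varepsilon$.*

If $\phi$ has compact support, then $\psi$ is entire, and the two theorems give the equivalence stated in the Summary. The Gaussian and uniform kernels satisfy (a). The Epanechnikov kernel has $\psi(u)=3(\sin u-u\cos u)/u^3$. Its zeros $\omega$ are simple, and $\psi_2(\omega)=-9\omega^{-3}\sin\omega\ne0$. For this kernel a gain is therefore impossible when $c<1/3$ and possible when $c>1/3$.

We begin with some standard facts. Let $\zeta$ be a standard normal variable. If the $\xi_t$ are independent, centered and bounded by $\rho$, with total variance $s^2$, the $L_1$ Berry–Esseen theorem ([2], Chapter 4) gives
$$\sup_z\Big|\mathrm E\big|\sum\xi_t+z\big|-\mathrm E|s\zeta+z|\Big|\le M\rho.\tag{3.1}$$
Under D the integral $\int(1+|x|)^\alpha\mathrm EY_1^2\,dx$ is bounded. By Schwarz's inequality,
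$$\int_{|x|>z}(\mathrm EY_1^2)^{1/2}dx\le Mz^{(1-\alpha)/2}.\tag{3.2}$$
Hence $\sigma$ is integrable and $(\mathrm EY_1^2)^{1/2}\to\sigma$ in $L_1$. The same limit holds for $(\operatorname{Var}Y_1)^{1/2}$, because $\int(\mathrm EY_1)^2dx\to0$ by (2.4). Put $b_n=(nr)^{1/2}(f_n-f)$. Using (3.1) on bounded intervals and (3.2) outside them, we obtain the classical expansion (cf. [3], Chapter 5)
$$(nr)^{1/2}R_n^0=\Gamma_n+o(1),\qquad\Gamma_n=\int\mathrm E|\sigma\zeta+b_n|\,dx\ge(2/\pi)^{1/2}\int\sigma.\tag{3.3}$$

Two lemmas are needed for Theorem 3.1. The first rests on a discrete form of Itô's formula.

**LEMMA 3.3.** *Let $\sigma\ge0$ be a number. For each $n$ let $T$ be a bounded centered variable, and let $D_1,\dots,D_p$ be martingale differences for a filtration $\mathcal G_i$, with $|D_i|\le\rho$. Suppose that, as $n\to\infty$, $\rho\to0$ and*
$$\mathrm E\Big|\sum D_i^2-\sigma^2\Big|\to0,\qquad\sum_i\mathrm E\,|\mathrm E(D_i(T-D_i)\mid\mathcal G_{i-1})|\to0.\tag{3.4}$$
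*Then $\sup_z\{\mathrm E|\sigma\zeta+z|-\mathrm E|T+z|\}^+\to0$.*

PROOF. We have $\mathrm E|T+z|\ge|z|$, and $\mathrm E|\sigma\zeta+z|-|z|\to0$ as $|z|\to\infty$. So we may assume that $\sigma>0$ and that $z$ is bounded. Fix $\delta>0$ and put $\theta(y)=\tanh(y/\delta)$, so that $y\theta(y)\ge|y|-\delta$. For $0\le a\le\sigma^2$ define
$$v(a,y)=\mathrm E\,\theta(z+y+a^{1/2}\zeta).$$
Then $|v|\le1$, $v_a=v_{yy}/2$, and all derivatives of $v$ are bounded.

Let $A_i=\sigma^2-\sum_{j\le i}D_j^2$ and $B_i=\sum_{j\le i}D_j$. Let $\tau$ be the first $i$ with $A_i<\rho^2$, or $p$ if there is none. Then $A_\tau\ge0$, and $\mathrm EA_\tau\to0$ by (3.4). For any $F$ with bounded derivatives up to order three, Taylor's formula gives
$$F(A_\tau,B_\tau)-F(\sigma^2,0)=\sum_{i\le\tau}\{F_yD_i+(\tfrac12F_{yy}-F_a)D_i^2\}+O(\rho),$$
where the derivatives are evaluated at $(A_{i-1},B_{i-1})$.

Set $H_i=v_y(A_{i-1},B_{i-1})1\{i\le\tau\}$, which is bounded and $\mathcal G_{i-1}$-measurable. The choice $F=v$ shows that $W=v(\sigma^2,0)+\sum H_iD_i$ satisfies $|W|\le1+O(\rho)$. The choice $F=av_y$, for which $\frac12F_{yy}-F_a=-v_y$, shows that
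$$\mathrm E\sum H_iD_i^2=\sigma^2v_y(\sigma^2,0)+o(1).$$
By the second condition in (3.4),
$$(1+O(\rho))\,\mathrm E|T+z|\ge\mathrm EW(T+z)=zv(\sigma^2,0)+\sigma^2v_y(\sigma^2,0)+o(1).$$
Gaussian integration by parts identifies the main term as $\mathrm E(z+\sigma\zeta)\theta(z+\sigma\zeta)$. This is at least $\mathrm E|z+\sigma\zeta|-\delta$, and $\delta$ is arbitrary. ∎

**LEMMA 3.4.** *Let A and B hold, with $r\to0$ and $nr\to\infty$. There are martingale differences $D_i(x)$, bounded by a sequence $\rho_n\to0$, such that*
$$\int\mathrm E\Big|\sum_iD_i^2-n^{-1}\sum_tY_t^2\Big|dx\to0,\qquad\int\sum_i\mathrm E\,|\mathrm E(D_i(T_n-D_i)\mid\mathcal G_{i-1})|\,dx\to0 .$$

PROOF. Take $\varepsilon$, $m$ and $U_t$ from Lemma 2.3, and fix $l>m$. For $i\le n/l$ put
$$K_i=\{(i-1)l+m,\dots,il\},\qquad D_i=n^{-1/2}\sum_{t\in K_i}U_t,\qquad\mathcal G_i=\mathcal F_{il}.$$
For $t\in K_i$ we have $\mathcal G_{i-1}\subset\mathcal F_{t-m}$. So the $D_i$ are martingale differences, and $|D_i|\le Ml(nr)^{-1/2}$. By (i) and (ii), the first integral has upper limit at most $2\kappa^{1/2}\varepsilon+\kappa m/l$. Next,
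$$D_i(T_n-D_i)=n^{-1}\sum_{t\in K_i}U_t\Big\{\sum_{s\le n,\,s\ne t}Y_s+(Y_t-U_t)-\sum_{s\in K_i,\,s\ne t}U_s-n\mathrm EY_1\Big\}.$$
The last term in braces contributes nothing to the conditional expectation. The other three are controlled by (iii), (i) and (ii) respectively. Hence the second integral has upper limit at most $\kappa^{1/2}\varepsilon$. Now let $\varepsilon\to0$ and $l/m\to\infty$ sufficiently slowly with $n$. ∎

PROOF OF THEOREM 3.1. Suppose that $R_n\le\lambda R_n^0$ along a subsequence, with $\lambda<1$. All limits below are taken along it. Jensen's inequality gives $(nr)^{1/2}R_n\ge\int|b_n|$, while $\Gamma_n\le\int|b_n|+\int\sigma$. By (3.3), $\int|b_n|$ is therefore bounded, and $R_n=O((nr)^{-1/2})$.

Let $\nu_n$ be the empirical measure minus the law of $X_1$. Then $\mathrm E\int|\phi_r*\nu_n|\le2R_n$. Define
$$\mathcal I=\Big\{k\in L_1:\ \mathrm E\int|k_r*\nu_n|\to0\Big\}.$$
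Since $\int|k_r*\nu_n|\le2\int|k|$, this is a closed translation invariant subspace of complex $L_1$. It contains $\phi$, and we claim that it contains $\phi^2$.

We use the Wiener–Ditkin theorem ([11], Section 7.2). It says that if the Fourier transforms of the elements of such a subspace have at most countably many common zeros, then the subspace contains every $k\in L_1$ whose transform vanishes at these zeros. This proves the claim in case (a).

In case (b), let $\omega$ be a zero of $\psi$ and put
$$k(y)=e^{-i\omega y}\int_{-\infty}^ye^{i\omega z}\phi(z)dz .$$
Then $k\in L_1$, and its transform at $\omega$ is $i\psi'(\omega)\ne0$. The function $e^{i\omega x/r}(k_r*\nu_n)(x)$ vanishes at $-\infty$ and has derivative $r^{-1}e^{i\omega x/r}(\phi_r*\nu_n)(x)$. Hence
$$\mathrm E\sup_x|k_r*\nu_n|\le2R_n/r=O((nr^3)^{-1/2})\to0 .$$
Also $\mathrm E|k_r*\nu_n|\le2|k|_r*f$, and the right side converges in $L_1$. It follows that $k\in\mathcal I$. Thus there are no common zeros, and $\mathcal I=L_1$.

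Now $n^{-1}\sum Y_t^2-\mathrm EY_1^2=(\phi^2)_r*\nu_n$. By the claim and Lemma 3.4, there is a further subsequence along which (3.4) holds for almost every $x$, with $T=T_n(x)$ and $\sigma=\sigma(x)$. Lemma 3.3 shows that
$$\{\mathrm E|\sigma\zeta+b_n|-\mathrm E|T_n+b_n|\}^+\to0\quad\text{for almost every }x.$$
This expression is at most $\sigma(x)$. Dominated convergence gives $(nr)^{1/2}R_n\ge\Gamma_n-o(1)$, which contradicts (3.3) and $\lambda<1$. ∎

For Theorem 3.2 we make the sample concentrate near a randomly shifted lattice. The shift will hardly affect the conditional mean of $\hat f_n$, but it will affect the conditional variance. From now on the innovations are symmetric $\pm1$ variables, so that every square summable coefficient sequence is admissible.

**LEMMA 3.5.** *Let $\phi$ satisfy A and $\int y^2|\phi|<\infty$, and let $r_n$ be as in Theorem 3.2. Let $\xi=\sum a_kZ_k$ with $\sum a_k^2<\infty$. Suppose that, almost everywhere,*
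$$\sum_{j\in\mathbb Z}\mathrm E\phi(y-j-\xi)=1,\qquad h(y):=\sum_{j\in\mathbb Z}\mathrm E\phi^2(y-j-\xi)\le M .$$
*Then there is a linear process with $f$ in the Schwartz class and*
$$\liminf R_n/R_n^0\le\lambda:=\kappa^{-1/2}\int_0^1h^{1/2}.$$

PROOF. Note that $h$ has period one and $\int_0^1h=\kappa$. Choose $\beta\in(0,1/2)$ with $c(3-2\beta)>1$, so that $(nr)^{1/2}r^{1-\beta}\to0$.

*Step 1: an auxiliary sample.* Fix $s>0$ and a finite moving average $V_t$ of the innovations. Constants in this step may depend on both. Consider
$$X_t=V_t+W_t+G,\qquad1\le t\le n,\tag{3.5}$$
where the three components are independent and $G$ is $N(0,r^{2-2\beta})$. The $W_t$ are independent copies of $W'+r\xi$. Here $W'$ is independent of $\xi$ and equals $r/2$ times a sum of $2\lceil2s^2/r^2\rceil$ independent signs. We claim that, given $\varepsilon>0$, there are arbitrarily large $n$ for which this sample satisfies
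$$\int\mathrm E|T_n|\,dx<(\lambda+\varepsilon)(2/\pi)^{1/2}\int(\mathrm EY_1^2)^{1/2}dx.\tag{3.6}$$

The sequence $1/r_n$ tends to infinity and its increments tend to zero. By Dirichlet's approximation theorem, we can let $n\to\infty$ so that $v/r\to0$ modulo one for each of the finitely many values $v$ of $V_1$.

Let $p_s$ be the $N(0,s^2)$ density and let $p(x)=\mathrm Ep_s(x-V_1)$. The local limit theorem for the binomial law ([10], Chapter VII) gives
$$\sum_j|\mathrm P(W'=jr)-rp_s(jr)|=O(r).$$
We also have $r\sum_j|p_s(jr+rz)-p_s(jr)|\le Mr|z|$. For $k=\phi$ or $k=\phi^2$ put $\tilde k(y)=\mathrm Ek(y-\xi)$, and note that $\int(1+|y|)|\tilde k|<\infty$. With errors $O(r)$ in $L_1(dy)$, the two estimates give
$$\mathrm Ek_r(y-W_1)=\sum_jp_s(jr)\tilde k(y/r-j)+O(r)=p_s(y)\sum_j\tilde k(y/r-j)+O(r).$$
That is,
$$\mathrm E\phi_r(y-W_1)=p_s(y)+O(r),\qquad\mathrm E(\phi^2)_r(y-W_1)=p_s(y)h(y/r)+O(r).\tag{3.7}$$

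Write $\mathrm E^*$ for expectation given $G$ and all the $V_t$. By (3.7), $r^{-1/2}\mathrm E^*Y_t=p_s(x-V_t)+O(r^{1-\beta})$ in $L_1(dx\,d\mathrm P)$. Since $V_t$ is bounded and finitely dependent,
$$\int\mathrm E|\mathrm E^*T_n|\,dx=O((nr)^{1/2}r^{1-\beta})+O(r^{1/2})\to0.\tag{3.8}$$

Next put $\Sigma^2(x)=n^{-1}\sum_t\mathrm E^*Y_t^2$. By (3.7), in $L_1(dx\,d\mathrm P)$,
$$\Sigma^2(x)=n^{-1}\sum_tp_s(x-V_t)\,h((x-V_t-G)/r)+o(1)=p(x)\,h((x-G)/r)+o(1).$$
For the second equality, observe that $G/r$ modulo one tends to the uniform law in total variation. Since $V_t/r\to0$ modulo one, continuity of translation in $L_1$ removes $V_t$ from the argument of $h$. The law of large numbers then applies to $p_s(x-V_t)$.

The bound (3.2) holds for the sample (3.5), with $\alpha=2$, and $\mathrm E\Sigma^2=\mathrm EY_1^2$. We may therefore take square roots and integrate:
$$\int\mathrm E\Sigma\,dx\to\lambda\kappa^{1/2}\int p^{1/2},\qquad\int(\mathrm EY_1^2)^{1/2}dx\to\kappa^{1/2}\int p^{1/2}.$$
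The $Y_t$ are conditionally independent. By (3.1),
$$\mathrm E^*|T_n-\mathrm E^*T_n|\le\min\{\Sigma,\ (2/\pi)^{1/2}\Sigma+M(nr)^{-1/2}\}.$$
Integrating, using (3.2) for the tails and adding (3.8), we obtain (3.6).

*Step 2: approximation by moving averages.* Fix $n$. Under weak convergence of the law of $(X_1,\dots,X_n)$, the left side of (3.6) is continuous, by continuity of translation in $L_1$. The right side is lower semicontinuous, by Fatou's lemma. Hence (3.6) holds in a weak neighborhood of the law of (3.5).

That law can be approached by prolonging the coefficient sequence of $V_t$. First append the coefficients of $W'$ and the first $K$ coefficients of $r\xi$, preceding each of them by $n$ zeros. For $1\le t\le n$ these contribute independent variables, which are also independent of the $V_t$. After $n$ more zeros, append $N$ consecutive coefficients equal to $r^{1-\beta}N^{-1/2}$. As $N\to\infty$, their contributions to $X_1,\dots,X_n$ converge in law to one common variable distributed as $G$. So the law of the sample converges to that of (3.5) as $K,N\to\infty$.

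*Step 3: iteration.* Start with $V=0$ and $s_1=1$. At stage $i$, let $V$ be the moving average built so far and take $s=s_i$. Choose $n_i>n_{i-1}$ so that (3.6) holds with $\varepsilon=1/i$ and $\operatorname{Var}(W_1+G)\le4s_i^2$. Write $\rho_i=r_{n_i}$.

Next choose $s_{i+1}\le s_i/2$ so small, and then $K$ and $N$ so large, that (3.6) holds at $n_i$ for the prolonged sequence and for every further prolongation of $\ell_2$ norm at most $4s_{i+1}$. We also require
$$u_i:=N^{1/2}\rho_i^{\beta-1}\ge s_{i+1}^{-2}.$$
The coefficients added after stage $i$ have norm at most $\sum_{j>i}2s_j\le4s_{i+1}$. The final process therefore satisfies (3.6) at every $n_i$, with $\varepsilon=1/i$.

Let $\chi_X$ be the ch.f. of $X_1$, and recall that $|\cos y|\le e^{-y^2/2}$ for $|y|\le1$. For $1/\rho_i\le|u|\le u_i$, the last block of stage $i$ gives
$$|\chi_X(u)|\le\exp(-\rho_i^{2-2\beta}u^2/2)\le\exp(-|u|^{2\beta}/2).$$
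For $u_i\le|u|\le1/\rho_{i+1}$, the block $W'$ of stage $i+1$ gives
$$|\chi_X(u)|\le\exp(-s_{i+1}^2u^2/2)\le e^{-|u|/2}.$$
These ranges cover all large $|u|$, so $\chi_X$ decreases rapidly. Its derivatives are bounded, because $X_1$ has all moments. Hence $\chi_X$, and with it $f$, is a Schwartz function.

In particular $\int|f_n-f|=O(r)$, so that $\int|b_n|=O((nr^3)^{1/2})\to0$. By (3.3), $(nr)^{1/2}R_n^0\to(2/\pi)^{1/2}\int\sigma$. By (3.6), the upper limit of $(nr)^{1/2}R_n$ along $n_i$ is at most $\lambda$ times this number. ∎

PROOF OF THEOREM 3.2. Rescaling $\phi$ and $b$, we may assume that $\omega=2\pi$. Take $\xi=\sum_{k\ge2}Z_k/(4k)$. Its ch.f. at $2\pi l$, for integer $l$, is
$$\Lambda_l=\prod_{k\ge2}\cos\frac{\pi l}{2k}.$$
This is positive for $|l|\le1$ and zero for $|l|\ge2$. The two periodic functions in Lemma 3.5 have Fourier coefficients $\psi(2\pi l)\Lambda_l$ and $\psi_2(2\pi l)\Lambda_l$. The first function is therefore equal to one, and $h$ is a nonconstant trigonometric polynomial. Strict concavity of the square root gives $\lambda<1$.

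For the last assertion take $\xi=0$ and an integer $L\ge2$. Let $\phi$ equal $1$ on $[0,1/L)$, equal $L^{-2}$ on each interval $[j+1/L,\,j+1)$ with $0\le j<L^2$, and vanish elsewhere. Then $\sum_j\phi(y-j)=1$. The function $h$ equals $1$ on $[0,1/L)$ and $L^{-2}$ on $[1/L,1)$. Thus $\kappa\ge1/L$ and $\int_0^1h^{1/2}\le2/L$, so $\lambda\le2L^{-1/2}$. This is less than $\varepsilon$ for large $L$. ∎
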